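\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}_t}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}_t}
\newcommand{\Wop}{\mathcal{W}_t}
\newcommand{\Hr}{\mathcal{H}_r}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\E}{\bm{E}}
\newcommand{\N}{\bm{N}}
\newcommand{\G}{\bm{G}}
\newcommand{\W}{\bm{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nf}[1]{\|#1\|_F}

\begin{document}

\title{A Short Proof of the Recovery Guarantee for\\
Preconditioned Riemannian Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Preconditioned Riemannian gradient descent (PRGD) reconstructs a low-rank matrix from linear measurements using a metric that changes at every iteration. Bian, Cai, and Zhang showed that it converges linearly, with factor $0.995$, under the restricted isometry property. We give a short and elementary proof of their theorem. It evaluates the equation that defines the Riemannian gradient at one explicit tangent matrix, and it needs no weighted norms, projector formulas, or perturbation bounds for singular subspaces. With the same hypothesis, initialization, and parameters, it yields the factor $0.6$.
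\end{abstract}

\noindent\textbf{AMS subject classifications.} 15A83 $\cdot$ 65F55 $\cdot$ 90C26

\section{Introduction}
This paper concerns the reconstruction of a matrix $\X\in\R^{n_1\times n_2}$ of rank $r\geq1$ from the data
\begin{equation}
\bm y=\A\X,
\end{equation}
where $\A:\R^{n_1\times n_2}\to\R^m$ is a known linear operator. If $\A$ has the restricted isometry property (RIP) with a small enough constant, then $\X$ can be found by nuclear norm minimization \cite{RFP}. A cheaper approach is to minimize $\frac12\|\A\Z-\bm y\|_2^2$ over the manifold $\mathcal M_r$ of rank-$r$ matrices by Riemannian gradient descent (RGD). Wei, Cai, Chan, and Leung \cite{WCCL} proved linear convergence of RGD under RIP.

Bian, Cai, and Zhang \cite{BCZ} replaced the canonical metric of RGD by one built from the row and column norms of the current gradient. Their main theorem states that the resulting preconditioned method (PRGD) contracts the error by a factor of at most $0.995$ per step if $\delta_{3r}\leq1/(50+100\sqrt r\kappa)$. Here $\delta_{3r}$ is the RIP constant and $\kappa$ is the condition number of $\X$. Weighted metrics have since been studied for tensor completion \cite{BCZZ} and phase retrieval \cite{CLL}, but we know of no other proof of this theorem.

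The proof in \cite{BCZ} carries the argument of \cite{WCCL} over to the weighted geometry. It rests on seven lemmas: a norm equivalence, two lemmas on products in weighted norms, a perturbation bound for weighted projectors onto column spaces, a weighted curvature bound, and two weighted consequences of RIP. It also quotes a theorem on distances between subspaces and the initialization bound of \cite{WCCL}. Yet the hypothesis and the conclusion are both expressed in the Frobenius norm, which suggests a question:
\begin{center}
\emph{Can PRGD be analyzed without developing the geometry of its metric?}
\end{center}
We show that it can. Our contributions are the following.
\begin{itemize}
\item \emph{A direct argument.} A PRGD step satisfies a linear equation on the tangent space at the iterate $\X_t$. The unknown $\X$ need not lie in that space, but $\X-(\X_t-\X)\X^\dagger(\X_t-\X)$ always does, whatever the metric. Comparing the step with this matrix gives the contraction by the Cauchy--Schwarz inequality. The only theorem we quote is that of Eckart and Young. In particular, the initialization bound is proved here too.
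\item \emph{Better constants.} Since we never change norms, the factor $0.995$ improves to $0.6$. Linear convergence persists for $\delta_{3r}<1/(6+20\sqrt r\kappa)$, a range more than five times as large.
\end{itemize}

The ingredients have precedents. Testing a variational equation against the difference between its solution and a convenient approximant is the device behind the lemmas of C\'ea and Strang in finite element analysis \cite{Ciarlet}. Describing a preconditioned gradient by an equation on the tangent space is standard; see \cite[Section 3.2]{BKR}. Our comparison matrix gives a projector-free form of the curvature bound in \cite[Lemma 4.1]{WCCL}, and related matrix identities underlie the method of \cite{LHLZ}. Lemmas \ref{lem:rip} and \ref{lem:trunc} are familiar from compressed sensing and hard thresholding; compare \cite[Lemma 3.3]{CP} and \cite[Chapter 6]{FR}. What we add is the observation that, in combination, these ideas make the weighted theory unnecessary.

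Section \ref{sec:alg} recalls the algorithms, Section \ref{sec:main} states and proves the guarantee, and Section \ref{sec:end} discusses the scope of the argument.

We write $\ip{\cdot}{\cdot}$ for the standard inner product of vectors or matrices, $\nf{\cdot}$ for the Frobenius norm, and $\|\cdot\|$ for the spectral norm. The largest Euclidean norm of a row or column of $\Z$ is $\|\Z\|_\vee$. The adjoint of $\A$ is $\A^*$, and $\mathcal I$ is the identity operator. The nonzero singular values of $\X$ are $\sigma_1\geq\dots\geq\sigma_r$, and $\kappa=\sigma_1/\sigma_r$. The pseudoinverse $\X^\dagger$ satisfies $\X\X^\dagger\X=\X$ and $\|\X^\dagger\|=1/\sigma_r$. Finally, $\Hr(\Y)$ is a singular value decomposition of $\Y$ truncated to its $r$ leading terms, with ties broken arbitrarily. The Eckart--Young theorem says that $\Hr(\Y)$ minimizes $\nf{\Z-\Y}$ over all $\Z$ of rank at most $r$.

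\section{Algorithms}\label{sec:alg}
We first describe RGD and then the modification introduced in \cite{BCZ}.

\subsection{Riemannian Gradient Descent}
At an iterate $\X_t$ of rank $r$, the Euclidean gradient of the objective is $\G_t=\A^*(\A\X_t-\bm y)$, and the tangent space of $\mathcal M_r$ is
\begin{equation}\label{eq:T}
\T=\{\bm P\X_t+\X_t\bm Q~:~\bm P\in\R^{n_1\times n_1},\ \bm Q\in\R^{n_2\times n_2}\}.
\end{equation}
This linear space contains $\X_t$, and its elements have rank at most $2r$. RGD projects $\G_t$ orthogonally onto $\T$, subtracts a multiple of the result from $\X_t$, and applies $\Hr$.

\subsection{Preconditioned Riemannian Gradient Descent}
Given $\epsilon_t>0$, define
\[
\bm L_t=\epsilon_t\bm I+\operatorname{diag}(\G_t\G_t^T),\qquad
\bm R_t=\epsilon_t\bm I+\operatorname{diag}(\G_t^T\G_t),\qquad
\Wop\Z=\bm L_t^{1/4}\Z\bm R_t^{1/4}.
\]
Let $\widetilde{\mathcal P}_{\T}$ be the orthogonal projector onto $\T$ for the inner product $(\Y,\Z)\mapsto\ip{\Wop\Y}{\Z}$. With step sizes $\alpha_t>0$, PRGD \cite[Algorithm 1]{BCZ} is the iteration
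\begin{equation}\label{eq:PRGD}
\X_0=\Hr(\A^*\bm y),\qquad
\W_t=\X_t-\alpha_t\widetilde{\mathcal P}_{\T}\Wop^{-1}\G_t,\qquad
\X_{t+1}=\Hr(\W_t).
\end{equation}
We allow any positive parameters such that
\begin{equation}\label{eq:par}
\epsilon_t\geq\|\G_t\|_\vee^2,\qquad
\alpha_t=\frac{2}{\nu_t^{-1}+\mu_t^{-1}},\qquad\text{where}\quad
\nu_t=\epsilon_t^{1/2},\quad \mu_t=\big(\epsilon_t+\|\G_t\|_\vee^2\big)^{1/2}.
\end{equation}
The proof in \cite{BCZ} uses this step size with $\epsilon_t=\|\G_t\|_\vee^2$. If $\G_t=\bm0$, any $\epsilon_t>0$ is admissible.

\section{Recovery Guarantee}\label{sec:main}
Our only assumption on the measurements is the following one, introduced in \cite{RFP}.

\begin{definition}[Restricted Isometry Property]
We say that $\A$ has RIP of order $s$ with constant $\delta_s\in(0,1)$ if
\[
\big|\,\|\A\Z\|_2^2-\nf{\Z}^2\,\big|\leq\delta_s\nf{\Z}^2
\qquad\text{whenever }\operatorname{rank}(\Z)\leq s.
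\]
\end{definition}

\begin{theorem}[Recovery Guarantee of PRGD]\label{thm:main}
Let $\X$ have rank $r$ and condition number $\kappa$, and let $\bm y=\A\X$. Suppose that $\A$ has RIP of order $3r$ and that
\[
\mu:=\tfrac12+(3+10\sqrt r\kappa)\,\delta_{3r}<1.
\]
Then all iterates $\X_t$ of \eqref{eq:PRGD} with parameters \eqref{eq:par} have rank $r$, and
\[
\nf{\X_{t+1}-\X}\leq\mu\,\nf{\X_t-\X}\qquad\text{for all }t\geq0.
\]
In particular, if $\delta_{3r}\leq1/(50+100\sqrt r\kappa)$, this holds with $\mu\leq0.6$.
\end{theorem}

The last sentence is the main theorem of \cite{BCZ}, with $0.6$ in place of $0.995$. Section \ref{sec:lem} records three elementary facts, and Section \ref{sec:proof} deduces the theorem. In both we assume its hypotheses and write $\delta=\delta_{3r}$.

\subsection{Supporting Lemmas}\label{sec:lem}
The first lemma is the polarized form of RIP.

\begin{lemma}\label{lem:rip}
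If every linear combination of $\Y$ and $\Z$ has rank at most $3r$, then
\[
|\ip{(\A^*\A-\mathcal I)\Y}{\Z}|\leq\delta\nf{\Y}\nf{\Z}.
\]
\end{lemma}
\begin{proof}
By scaling, assume $\nf{\Y}=\nf{\Z}=1$. With $q(\bm M)=\|\A\bm M\|_2^2-\nf{\bm M}^2$, the left side is
\[
\tfrac14|q(\Y+\Z)-q(\Y-\Z)|\leq\tfrac{\delta}{4}\big(\nf{\Y+\Z}^2+\nf{\Y-\Z}^2\big)=\delta.\qedhere
\]
\end{proof}

The second lemma handles the truncation, both at the start and in each step.

\begin{lemma}\label{lem:trunc}
For any $\Y$, the matrix $\bm D=\Hr(\Y)-\X$ satisfies $\nf{\bm D}^2\leq2\ip{\Y-\X}{\bm D}$. Consequently, $\nf{\bm D}\leq2\nf{\Y-\X}$.
\end{lemma}
\begin{proof}
Since $\X$ has rank $r$, we have $\nf{\bm D-(\Y-\X)}^2=\nf{\Hr(\Y)-\Y}^2\leq\nf{\Y-\X}^2$. Expanding the left side gives the first claim, and Cauchy--Schwarz gives the second.
\end{proof}

The third lemma contains all that we use about the preconditioner.

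\begin{lemma}\label{lem:step}
Suppose that $\X_t$ has rank $r$. The operator $\B=\alpha_t^{-1}\Wop$ multiplies each entry of a matrix by a number in $[0.85,1.21]$. Moreover, $\W_t\in\T$ and
\begin{equation}\label{eq:var}
\ip{\B(\W_t-\X_t)}{\Z}=-\ip{\G_t}{\Z}\qquad\text{for all }\Z\in\T.
\end{equation}
\end{lemma}
\begin{proof}
The diagonal entries of $\bm L_t$ and $\bm R_t$ lie in $[\nu_t^2,\mu_t^2]$, and $\mu_t\leq\sqrt2\,\nu_t$. Hence the multipliers lie between $\nu_t/\alpha_t=\frac12(1+\nu_t/\mu_t)\geq0.85$ and $\mu_t/\alpha_t=\frac12(1+\mu_t/\nu_t)\leq1.21$. The rest follows from \eqref{eq:PRGD}, because $\ip{\Wop\widetilde{\mathcal P}_{\T}\Wop^{-1}\G_t}{\Z}=\ip{\G_t}{\Z}$ for $\Z\in\T$ by the definition of an orthogonal projector.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}
\begin{proof}
\emph{One step.} Suppose that $\X_t$ has rank $r$, and put
\[
\E=\X_t-\X,\qquad \N=\E\X^\dagger\E,\qquad \Z=\W_t-(\X-\N).
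\]
Then $\nf{\N}\leq\nf{\E}^2/\sigma_r$. Expanding $\N$ and using $\X\X^\dagger\X=\X$, we find
\[
\X-\N=(\X\X^\dagger)\X_t-\X_t(\X^\dagger\E),
\]
which lies in $\T$ by \eqref{eq:T}. Thus $\Z\in\T$, and we may use it in \eqref{eq:var}. Since $\Z=(\W_t-\X_t)+\E+\N$ and $\G_t=\A^*\A\E$, this gives
\begin{equation}\label{eq:key}
\ip{\B\Z}{\Z}=\ip{(\B-\mathcal I)\E}{\Z}-\ip{(\A^*\A-\mathcal I)\E}{\Z}+\ip{\B\N}{\Z}.
\end{equation}
Both $\E$ and $\Z$ belong to the linear space $\T+\R\X$, whose elements have rank at most $3r$. So Lemma \ref{lem:rip} applies to the middle term on the right. For the other terms we use the bounds on the multipliers of $\B$ and Cauchy--Schwarz. The result is
\[
0.85\nf{\Z}^2\leq\big(0.21\nf{\E}+\delta\nf{\E}+1.21\nf{\N}\big)\nf{\Z},
\]
and therefore $\nf{\Z}\leq(\frac14+\frac32\delta)\nf{\E}+\frac32\nf{\N}$. As $\W_t-\X=\Z-\N$, Lemma \ref{lem:trunc} yields
\begin{equation}\label{eq:onestep}
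\nf{\X_{t+1}-\X}\leq2\nf{\Z}+2\nf{\N}
\leq\Big(\frac12+3\delta+\frac{5\nf{\X_t-\X}}{\sigma_r}\Big)\nf{\X_t-\X}.
\end{equation}

\emph{Initialization.} Linear combinations of $\X$ and $\X_0-\X$ have rank at most $2r$. Lemma \ref{lem:trunc} with $\Y=\A^*\A\X$, followed by Lemma \ref{lem:rip}, gives
\[
\nf{\X_0-\X}^2\leq2\ip{(\A^*\A-\mathcal I)\X}{\X_0-\X}\leq2\delta\nf{\X}\nf{\X_0-\X}.
\]
Because $\nf{\X}\leq\sqrt r\kappa\sigma_r$, the following bound holds for $t=0$:
\begin{equation}\label{eq:ball}
\nf{\X_t-\X}\leq2\delta\sqrt r\kappa\,\sigma_r.
\end{equation}

\emph{Induction.} Assume \eqref{eq:ball} for some $t$. Its right side is less than $\sigma_r$, since $\mu<1$. By Eckart--Young, every matrix of rank less than $r$ is at distance at least $\sigma_r$ from $\X$, so $\X_t$ has rank exactly $r$. Hence \eqref{eq:onestep} applies, and by \eqref{eq:ball} the factor in it is at most $\frac12+3\delta+10\delta\sqrt r\kappa=\mu$. This is the asserted contraction at step $t$, and it implies \eqref{eq:ball} for $t+1$.

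Finally, $\delta\leq1/(50+100\sqrt r\kappa)$ gives $(3+10\sqrt r\kappa)\delta\leq0.1$, so that $\mu\leq0.6$.
\end{proof}

\section{Conclusion and Future Direction}\label{sec:end}
We have derived the recovery guarantee of PRGD, with better constants, from the single identity \eqref{eq:key}. The diagonal and product structure of the preconditioner served only to bound the spectrum of $\B$. The same proof therefore covers any metrics and step sizes for which $\alpha_t^{-1}\Wop$ is self-adjoint with spectrum in $[0.85,1.21]$. RGD with unit step size is the case $\B=\mathcal I$.

Like the analysis in \cite{BCZ}, ours shows that preconditioning preserves linear convergence, but it does not explain the speedup over RGD observed there. Such an explanation would have to use cancellation between the first two terms on the right of \eqref{eq:key}, which we have bounded separately.

\begin{small}
\begin{thebibliography}{10}

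\bibitem{BCZ}
F.~Bian, J.-F. Cai, and R.~Zhang.
A preconditioned Riemannian gradient descent algorithm for low-rank matrix recovery.
arXiv:2305.02543, May 2023.

\bibitem{BCZZ}
F.~Bian, J.-F. Cai, X.~Zhang, and Y.~Zhang.
Fast and provable tensor-train format tensor completion via preconditioned Riemannian gradient descent.
arXiv:2501.13385, 2025.

\bibitem{BKR}
I.~Bioli, D.~Kressner, and L.~Robol.
Preconditioned low-rank Riemannian optimization for symmetric positive definite linear matrix equations.
arXiv:2408.16416, 2024.

\bibitem{CLL}
J.-F. Cai, H.~Li, and J.~Li.
Weighted Riemannian optimization for solving quadratic equations from Gaussian magnitude measurements.
arXiv:2604.13678, 2026.

\bibitem{CP}
E.~J. Cand\`es and Y.~Plan.
Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements.
\emph{IEEE Trans. Inform. Theory}, 57(4):2342--2359, 2011.

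\bibitem{Ciarlet}
P.~G. Ciarlet.
\emph{The Finite Element Method for Elliptic Problems}.
North-Holland, 1978.

\bibitem{FR}
S.~Foucart and H.~Rauhut.
\emph{A Mathematical Introduction to Compressive Sensing}.
Birkh\"auser, 2013.

\bibitem{LHLZ}
Y.~Luo, W.~Huang, X.~Li, and A.~R. Zhang.
Recursive importance sketching for rank constrained least squares: algorithms and high-order convergence.
arXiv:2011.08360, 2020.

\bibitem{RFP}
B.~Recht, M.~Fazel, and P.~A. Parrilo.
Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization.
\emph{SIAM Rev.}, 52(3):471--501, 2010.

\bibitem{WCCL}
K.~Wei, J.-F. Cai, T.~F. Chan, and S.~Leung.
Guarantees of Riemannian optimization for low rank matrix recovery.
\emph{SIAM J. Matrix Anal. Appl.}, 37(3):1198--1222, 2016.

\end{thebibliography}
\end{small}

\end{document}
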